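# The cost of a random design for exact detection of multiple change points in functional data sequences with a finite basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis expansion methods have been proposed for locating a growing number of arbitrarily spaced change points in functional data, even when each curve is observed at a few random points. In this article, we determine how large the jumps must be for any method to locate them all exactly. Each of $T$ curves is observed with independent standard Gaussian errors at $d$ independent points, whose density is bounded above and below. The means lie in a polynomial or Fourier space of fixed dimension $K\ge2$ and change at most $M\ge 2$ times. If $2d\le K$, no jump size suffices. If $2d>K$ and $d\ge3$, the minimax jump size is of order
$$M^{(K-1)/d}\sqrt{(\log T)/d},$$
provided that $d$ is bounded or $M\le T^{1-\eta}$ for a fixed $\eta>0$. For bounded $d$, the cost of multiplicity is therefore polynomial, whereas it is logarithmic on a common grid with at least $K$ points. A partial $F$-type statistic on adjacent curves attains the rate, including the range $K/2<d<K$ in which no single curve can be fitted. The main tool is a small-ball inequality for its noncentrality, with the exact exponent and no logarithmic loss.

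## 1 Introduction

Sequences of curves arise in climate records, energy markets and medical monitoring, and abrupt changes in their mean are often the main object of study. The curves are usually observed at finitely many points, which may differ from one curve to the next.

Much of the functional literature treats at most one change. Tests have been built from principal component scores [1] and from whole curves [2], and have recently been extended to sparse and dense random sampling [3].

For multiple changes, the available methods include binary segmentation [4], the fused lasso [5] and multiscale scans [6]. Under a random design, Madrid Padilla et al. [7] bound the localization error for mean changes, with as little as one observation per curve. Their theorem assumes spacings of order $T$, and hence boundedly many changes. Covariance changes in fragmented curves are treated in [8]. Minimax theory for many close changes is well developed for scalar and vector sequences [9, 10, 11], where the length of the sequence and the number of changes enter the required signal through logarithms.

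The GS-PF method of Fang and Liu [12] expands differences of adjacent curves in a basis, selects candidates by a group penalty and filters them by partial $F$-tests. Their Theorem 1 states that, on a common grid, the set of change points is recovered exactly. No spacing condition is imposed, and the number of changes may grow. Their Remark 2 adds that the number $d$ of observations per curve may be bounded, and that a random design can be handled by fitting each curve first. To our knowledge, neither a lower bound nor an optimal method is available when these features are combined.

In this article, we supply both for polynomial and Fourier bases of fixed dimension $K\ge2$, with Gaussian errors and a design density bounded above and below. There are three findings.

Firstly, exact detection is impossible when $2d\le K$. It is possible when $2d>K$ and $d\ge3$, although fitting one curve requires $d\ge K$.

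Secondly, in the possible range, jumps of order $M^{(K-1)/d}\sqrt{(\log T)/d}$ suffice for $M$ changes. They are also necessary if $d$ is bounded or $M\le T^{1-\eta}$. This contrasts with mean estimation, where independent sampling points give rates at least as good as a common grid [13].

Lastly, for fixed $d\ge K$, thresholding differences of individual least squares fits needs jumps at least of order $T^{(K-1)/(d-1)}$, even for one change.

Section 2 introduces the model and the detector, and Section 3 states the theoretical results. Section 4 compares several scenarios, and Section 5 concludes. All proofs are in the appendix.

## 2 A framework for change point detection under a random design

### 2.1 A multiple change points model with random sampling points

We observe the pairs $(X_{tj},Y_{tj})$, where
$$Y_{tj}=\mu_t(X_{tj})+\xi_{tj},\qquad t=1,\dots,T,\quad j=1,\dots,d. \tag{1}$$
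Here $X_{tj}\in[0,1]$, and each $\mu_t$ belongs to a known space $V$ of functions with $\dim V=K$. Write
$$\beta_t=\mu_t-\mu_{t-1},\qquad A(\mu)=\{t\ge2:\beta_t\ne0\}.$$
The symbol $\|\cdot\|$ denotes the supremum norm on $[0,1]$. Using the $L^2$ norm would change only constants.

For $2\le M\le T-1$, let $\Theta(M,\Delta)$ consist of the sequences with $|A(\mu)|\le M$ and $\|\beta_t\|\ge\Delta$ for all $t\in A(\mu)$. For independent $N(0,1)$ errors, independent of the design, define
$$\mathcal R(\Delta)=\inf_{\hat A}\sup_{\mu\in\Theta(M,\Delta)}\Pr\{\hat A\ne A(\mu)\},\qquad \Delta^*=\inf\{\Delta>0:\mathcal R(\Delta)\le 1/4\}.$$
The probability is over both the design and the errors.

### 2.2 The local partial $F$-type statistic

Consider the $2d$ observations at times $t-1$ and $t$. The full model fits one element of $V$ to each curve, and the reduced model fits a common element to both. Let $Q_t$ be the residual sum of squares of the reduced model minus that of the full model. It is well defined even when the fitted coefficients are not unique. This is the sum of squares in the numerator of the classical test for equality of two regressions [14, 15].

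Without noise, $Q_t^{1/2}$ equals $\rho(\beta_t;X_{t-1},X_t)$, where, for $x,y\in[0,1]^d$,
$$\rho(\beta;x,y)^2=\min_{g\in V}\Big\{\sum_{i=1}^d g(x_i)^2+\sum_{j=1}^d\big(g(y_j)+\beta(y_j)\big)^2\Big\}. \tag{2}$$
Thus $\rho$ measures the part of the jump that a common mean cannot explain.

### 2.3 The implementation

**Algorithm 1.**

1. Input the data and a level $\alpha\in(0,1)$.
2. Compute $Q_2,\dots,Q_T$, and set $\lambda^2=2K\log(2KT/\alpha)$.
3. Output $\hat A=\{t:Q_t>\lambda^2\}$.

**Remark 1.** The algorithm uses neither $M$ nor $\Delta$ and takes $O(TdK^2)$ operations. The statistic is classical. Our contribution is the lower tail of (2) and the matching minimax bound.

## 3 Theoretical results

### 3.1 Lower bounds

We use the following assumptions.

- **(A1)** $K\ge2$, and $V$ is either the space of polynomials of degree at most $K-1$ or, for odd $K$, the space of $1$-periodic trigonometric polynomials of degree at most $(K-1)/2$.
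- **(A2)** The $X_{tj}$ are independent, with a common density between $1/\kappa$ and $\kappa$ on $[0,1]$.
- **(A3)** Given the design, $\Pr(|v^\top\xi|>s\|v\|_2)\le2e^{-s^2/2}$ for all $v\in\mathbb R^{Td}$ and $s>0$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$ and $\kappa$.

**Remark 2.** (A3) is the noise condition of [12], with a known scale set to one. It permits dependence within and between curves and holds for independent $N(0,1)$ errors.

**Theorem 1.** *Assume (A1), (A2) and independent $N(0,1)$ errors.*

*(i) If $2d\le K$, then $\mathcal R(\Delta)\ge1-2^{-\lfloor M/2\rfloor}$ for every $\Delta>0$.*

*(ii) Let $d\ge1$, $T\ge2^{14}$ and $\Lambda=\log(eT/M)+d^{-1}\log M$. Then*
$$\mathcal R(\Delta)\ge\tfrac12\qquad\text{whenever}\qquad \Delta\le c\,M^{(K-1)/d}\sqrt{\Lambda/d}.$$

*(iii) Let $d\ge1$, $T\ge2(M+1)$ and $\Delta\le c\,M^{(K-1)/d}/\sqrt d$. The minimax error probability exceeds $0.3$ even on the part of $\Theta(M,\Delta)$ in which change points are at least $\lfloor T/(M+1)\rfloor-1$ apart.*

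*Parts (ii) and (iii) hold for every $K$-dimensional space $V\subset C^{K-1}[0,1]$, with $c$ depending on $V$ and $\kappa$.*

The proof is in Appendix A. The polynomial factor has a simple source. Among $M$ curves, one is likely to have all its sampling points in a prescribed interval of length about $M^{-1/d}$, and a jump can vanish to order $K-1$ there. Part (iii) and the last sentence show that neither wide spacing nor another smooth basis removes this factor.

### 3.2 Detection consistency

The design can hide a jump in many other ways, because the minimizing $g$ in (2) depends on all $2d$ points. The next theorem shows that all of them together are no more likely, up to constants, than the one just described.

**Theorem 2.** *Assume (A1), (A2), $d\ge3$ and $2d>K$. For every $\beta\in V$ with $\|\beta\|=1$ and every $\varepsilon>0$,*
$$\Pr\big\{\rho(\beta;X_1,X_2)\le\varepsilon\sqrt d\big\}\le(C\varepsilon)^{d/(K-1)}. \tag{3}$$
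*For some such $\beta$, this probability is at least $(c\varepsilon)^{d/(K-1)}$ for all $\varepsilon\le1$.*

The proof is in Appendix B.

**Remark 3.** General anti-concentration for polynomials [16] gives the reciprocal of the total degree as exponent, which is too weak for (3). Lower tail bounds for sample covariance matrices [17] require more observations than dimensions and lose a constant factor in the exponent. Here such a loss would change the power of $M$. Moreover, both individual design matrices are rank deficient when $d<K$.

**Theorem 3.** *Assume (A1)–(A3). Algorithm 1 satisfies $\Pr\{\hat A\subset A(\mu)\}\ge1-\alpha$ for every $\mu\in V^T$. If also $d\ge3$ and $2d>K$, then*
$$\sup_{\mu\in\Theta(M,\Delta)}\Pr\{\hat A\ne A(\mu)\}\le\alpha+M\Big(\frac{C\lambda}{\Delta\sqrt d}\Big)^{d/(K-1)}. \tag{4}$$

**Corollary 1.** *Assume (A1), (A2) and $T\ge2^{14}$. If $2d\le K$, then $\Delta^*=\infty$. If $2d>K$ and $d\ge3$, then*
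$$c\,M^{(K-1)/d}\sqrt{\Lambda/d}\ \le\ \Delta^*\ \le\ C\,M^{(K-1)/d}\sqrt{(\log T)/d}.$$
*If in addition $d\le d_0$ or $M\le T^{1-\eta}$, then*
$$\Delta^*\asymp M^{(K-1)/d}\sqrt{(\log T)/d},$$
*with constants that may also depend on $d_0$ or $\eta>0$.*

Both results are proved in Appendix C.

## 4 Comparisons in different scenarios

### 4.1 A common grid

Suppose that every curve is observed at the points $j/d$, with $d\ge K$. Under (A1),
$$\rho^2=\tfrac12\sum_j\beta(j/d)^2\ge cd\|\beta\|^2,$$
because the form $d^{-1}\sum_j\beta(j/d)^2$ is positive definite on $V$ for each $d\ge K$ and converges to $\int\beta^2$. By the proof of Theorem 3, jumps of size $C\sqrt{(\log T)/d}$ then suffice for every $M$. The additional factor $M^{(K-1)/d}$ of the random design stays bounded exactly when $d$ is at least of order $\log M$.

For $K/2<d<K$ and $d\ge3$, the comparison is reversed. Some nonzero element of $V$ vanishes on any given common grid, so exact detection there is impossible. The random design permits it.

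### 4.2 Fitting each curve first

The group selection criterion of [12] separates over $t$. When it is convex and the norm in its penalty is fixed, it selects the times at which a norm of the differenced curve exceeds a threshold. The next result applies to that stage after least squares fitting. It does not cover a subsequent testing stage.

**Proposition 1.** *Assume (A1), (A2), independent $N(0,1)$ errors and a fixed $d\ge K$. Let $\hat f_t\in V$ be the least squares fit to curve $t$. For a fixed norm $|\cdot|_V$ and any data-dependent threshold $\hat\lambda$, let*
$$\tilde A=\{t:|\hat f_t-\hat f_{t-1}|_V>\hat\lambda\}.$$
*If there is exactly one change, of size $o(T^{(K-1)/(d-1)})$, then $\Pr\{\tilde A=A(\mu)\}\to0$ as $T\to\infty$.*

For example, when $d=K\ge3$ and there is one change, this rule needs a jump at least of order $T$. Algorithm 1 needs only order $\sqrt{\log T}$ to reach any fixed error probability.

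### 4.3 Spline bases

B-splines, which are also suggested in [12], behave worse than the bases in (A1). Suppose that a nonzero element of $V$ vanishes on a set of design probability $q>0$, and that $T\ge2(M+1)$. Use this element in the proof of Theorem 1(iii). Each location is then completely ambiguous with probability at least $q^d$, so
$$\mathcal R(\Delta)\ge1-(1-q^d/2)^M\qquad\text{for every }\Delta.$$
With bounded $d$ and $M\to\infty$, no jump size gives consistency.

## 5 Conclusions

In this article, we determined the minimax jump size for exact detection under a random design, for fixed polynomial and Fourier bases and under the conditions of Corollary 1. Bounded sampling frequency, random sampling points and a growing number of changes can be combined, but only if the jumps grow polynomially in that number.

Some cases remain open. The upper bound does not cover the two pairs $(K,d)=(2,2)$ and $(3,2)$. When $d\to\infty$ and $M=T^{1-o(1)}$ simultaneously, our bounds differ by the factor $\sqrt{(\log T)/\Lambda}$. We have also not tracked the dependence of the constants on $K$.

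## Appendix A. Proofs of the lower bounds

Throughout the appendices, $n=K-1$.

For an integer $J\ge1$, split $[0,1]$ into intervals $I_1,\dots,I_J$ of design probability $1/J$. Each has length at most $\kappa/J$. Since $\dim V=n+1$, some nonzero element of $V$ has vanishing derivatives of orders $0,\dots,n-1$ at a given point of $I_k$. Taylor's formula and the equivalence of norms on $V$ therefore give $b_k\in V$ with
$$\|b_k\|=1,\qquad |b_k|\le C_0J^{-n}\ \text{ on }I_k. \tag{5}$$
Call a time $t$ *collapsed* if all its sampling points lie in one interval, denoted by $I_{k(t)}$. This has probability $J^{1-d}$. At such a time,
$$\sum_j\{\Delta b_{k(t)}(X_{tj})\}^2\le\mathcal E:=C_0^2d\Delta^2J^{-2n}. \tag{6}$$

### A.1 Proof of Theorem 1(i)

Let $m=\lfloor M/2\rfloor$, and fix $\beta\in V$ with $\|\beta\|=\Delta$. Draw independent fair bits $\zeta_1,\dots,\zeta_m$ and independent $g_1,\dots,g_m\in V$ with $N(0,s^2I_K)$ coefficients. Set
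$$\mu_{2i-1}=g_i,\qquad\mu_{2i}=g_i+\zeta_i\beta,\qquad\mu_t=0\ \ (t>2m).$$
As $s\to\infty$, this sequence belongs to $\Theta(M,\Delta)$ with probability tending to one. The set $A(\mu)$ determines all the bits.

Since $2d\le K$, almost surely there is an $f_i\in V$, depending only on the design, that vanishes at the sampling points of time $2i-1$ and equals $\beta$ at those of time $2i$. The data at these two times are noisy evaluations of the single function $g_i+\zeta_if_i$. Given the design, the total variation distance between the laws of $g_i$ and $g_i+f_i$ tends to zero as $s\to\infty$. By dominated convergence, the best probability of recovering all the bits tends to $2^{-m}$. ∎

### A.2 Proof of Theorem 1(ii)

We start from a uniform prior on supports, as is usual in variable selection [18]. Put
$$m=\min\{\lfloor M/2\rfloor,\lfloor2^{-14}T\rfloor\},\qquad J=\lfloor m^{1/d}\rfloor.$$
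Then $m\ge2^{-15}M$ and $J^n\ge cM^{n/d}$.

Choose a uniformly random $m$-subset $S$ of the $T'=\lfloor T/2\rfloor$ even times. Give each $t\in S$ an independent uniform label $k_t\in\{1,\dots,J\}$. Set $\mu_t=\Delta b_{k_t}$ on $S$ and $\mu_t=0$ elsewhere. Then $\mu\in\Theta(M,\Delta)$, and $S$ is the set of even elements of $A(\mu)$.

Call $t\in S$ *hidden* if it is collapsed and $k(t)=k_t$. There is no hidden time with probability $(1-J^{-d})^m\le e^{-1}$. Otherwise, choose a hidden time $\tau$ uniformly. Reveal to the statistician the set $S'=S\setminus\{\tau\}$ and its labels, and let $\mathcal C$ be the set of collapsed even times outside $S'$.

Given the design and the revealed information, $\tau$ is uniform on $\mathcal C$. Indeed, if $S'$ has $m'$ hidden times, every $t\in\mathcal C$ has the same joint weight $\binom{T'}m^{-1}J^{-m}(m'+1)^{-1}$.

Let $\mathcal L_t$ be the likelihood ratio of the hypothesis $\tau=t$ against the law $\Pr_0$ with zero means outside $S'$. By (6), $E_0\mathcal L_t^2\le e^{\mathcal E}$. The conditional probability of identifying $\tau$ is thus at most
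$$\frac{E_0\max_{t\in\mathcal C}\mathcal L_t}{|\mathcal C|}\le\frac{\big(\sum_{t\in\mathcal C}E_0\mathcal L_t^2\big)^{1/2}}{|\mathcal C|}\le\Big(\frac{e^{\mathcal E}}{|\mathcal C|}\Big)^{1/2}.$$

Now $|\mathcal C|=1+Z$, where $Z\sim\mathrm{Bin}(T'-m,J^{1-d})$ counts the collapsed even times outside $S$. We have $E(1+Z)^{-1}\le1/\nu$, where
$$\nu=EZ\ge\tfrac14Tm^{-1+1/d}\ge\max\{2^{12},e^\Lambda/(4e)\}.$$
In particular $\log\nu\ge\Lambda/2$. For small $c$, the condition on $\Delta$ gives $\mathcal E\le\Lambda/4\le\frac12\log\nu$. By Jensen's inequality, the overall success probability is at most
$$e^{-1}+\nu^{-1/4}\le e^{-1}+\tfrac18<\tfrac12. \qquad ∎$$

### A.3 Proof of Theorem 1(iii)

Let $s=\lfloor T/(M+1)\rfloor\ge2$ and $J=\lfloor M^{1/d}\rfloor$. Let the mean alternate between $0$ and $\Delta b_1$, with its $i$th change at $is+\zeta_i$, for independent fair bits $\zeta_1,\dots,\zeta_M$. Only the curve at time $is$ depends on $\zeta_i$, so the $M$ testing problems are independent.

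For small $c$ we have $\mathcal E\le1/4$. With probability $J^{-d}\ge1/M$, all sampling points of that curve lie in $I_1$. The conditional Bayes error is then at least $\Phi(-1/4)>0.4$, where $\Phi$ is the standard normal distribution function. All the bits are therefore recovered with probability at most $(1-0.4/M)^M<0.7$. ∎

### A.4 Proof of Proposition 1

Let $\beta$ be the jump. Choose numbers $u_T$ and integers $J=J_T$ with
$$1+\|\beta\|=o(u_T),\qquad u_T=o(J^n),\qquad J^{d-1}=o(T).$$
With probability tending to one, some time $t\ge2$ other than the change point is collapsed. Take the first such time. By (5), its Gram matrix in a fixed basis has an eigenvalue $O(J^{-2n})$.

Given the design, $\hat f_t-\hat f_{t-1}$ is therefore centered Gaussian, with variance at least of order $J^{2n}$ in some direction. Its norm exceeds $u_T$ with probability tending to one. At the true change point the norm is $O(\|\beta\|)+O_P(1)=o_P(u_T)$. Hence, with probability tending to one, every threshold that selects the change point also selects $t$. ∎

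## Appendix B. Proof of Theorem 2

Let $\mathcal P_n$ be the real polynomials of degree at most $n$, and write $|E|$ for Lebesgue measure. A dyadic number is one of $1,\frac12,\frac14,\dots$. For a tuple $z$, put
$$\sigma(z)=\min_i\prod_{j\ne i}|z_i-z_j|.$$

### B.1 Three standard facts

**(F1)** If $f$ is a nonzero real or complex polynomial of degree at most $k$, where $k\ge1$, then
$$|\{s\in[0,1]:|f(s)|\le t\}|\le C_k(t/\|f\|)^{1/k}.$$
This follows from the Remez inequality [19, Section 5.1], applied to the real or imaginary part.

**(F2)** For $0<\theta<1$, $|\{z\in[0,1]^k:\sigma(z)\le t\}|\le C_{k,\theta}t^\theta$. This is Markov's inequality, since each $\prod_{j\ne i}|z_i-z_j|^{-\theta}$ is integrable.

**(F3)** A semialgebraic set of bounded complexity is a union of boundedly many pieces with the following property. Any two points of a piece are joined within it by a continuous path that is $C^1$ off a finite set, and along which each coordinate has boundedly many intervals of monotonicity.

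In (F3), complexity refers to the number of variables and to the number and degrees of the polynomials in a defining formula. The bounds do not depend on the coefficients. The fact follows from cylindrical decomposition [20, Section 2.3]: each cell is the image of an open cube under a semialgebraic homeomorphism of bounded complexity, and one takes images of segments. On any part of such a path, the total variation of a coordinate is at most a constant times its oscillation.

### B.2 The case of $n+2$ points

**Lemma 1.** *Partition $\{0,\dots,n+1\}$ into sets $\mathcal X$ and $\mathcal Y$ with $|\mathcal X|=a+1\ge3$ and $|\mathcal Y|=l\ge1$. Let $\beta\in\mathcal P_n$ and $0<\varepsilon\le1$. Let $E$ be the set of $z\in[0,1]^{n+2}$ for which some $h\in\mathcal P_n$ satisfies*
$$\|h\|\ge\tfrac12,\qquad|h(z_i)-\beta(z_i)|\le\varepsilon\ \ (i\in\mathcal X),\qquad|h(z_j)|\le\varepsilon\ \ (j\in\mathcal Y).$$
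*Then $|E|\le C_n\varepsilon^{l/n}$.*

On $E$, a certain divided difference $N(z)$ is small. Where its gradient is large, this confines $z$ to a thin set. Where its gradient is small, we show that the interpolating polynomial barely moves, which confines its roots $z_j$, $j\in\mathcal Y$. The device of integrating along semialgebraic paths in a near-critical set comes from Yomdin's quantitative Sard theorem; see [21].

*Proof.* Here $\lesssim$ hides constants depending only on $n$. Since $n=a+l-1>l$, we can fix $\theta\in(l/n,1)$.

**Step 1: interpolation.** We may assume that the coordinates of $z$ are distinct. Let $\omega(s)=\prod_i(s-z_i)$. Let $H=H_z\in\mathcal P_{n+1}$ equal $\beta(z_i)$ at $z_i$ for $i\in\mathcal X$ and vanish at $z_j$ for $j\in\mathcal Y$. Write
$$H(s)=p(s)\prod_{j\in\mathcal Y}(s-z_j),\qquad \deg p\le a.$$
Let $N(z)$ be the coefficient of $s^{n+1}$ in $H$, which is also the coefficient of $s^a$ in $p$. It is a rational function of $z$ of bounded degree.

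The polynomial $\partial H/\partial z_i$ has degree at most $n+1$ and vanishes at the other $n+1$ nodes. Comparing leading coefficients gives
$$\frac{\partial H}{\partial z_i}(s)=D_i\frac{\omega(s)}{s-z_i},\qquad D_i=\frac{\partial N}{\partial z_i}. \tag{7}$$

For $z\in E$, Lagrange's formula applied to $H-h$ gives
$$|N|\le(n+2)\varepsilon/\sigma(z),\qquad\|H-h\|\le(n+2)\varepsilon/\sigma(z). \tag{8}$$
By (F2), we may discard the set $\{\sigma\le C_n\varepsilon\}$, whose measure is $\lesssim\varepsilon^\theta\le\varepsilon^{l/n}$. Since $\|p\|\ge\|H\|$, the rest of $E$ lies in
$$G=\{z:\ \|p\|\ge1/4,\ |N|\le3^{-a}/8\}.$$
For $z\in G$ we have
$$|\{s\in[0,1]:|p(s)|\le t\}|\lesssim t^{1/(a-1)}. \tag{9}$$
If $\deg p<a$, this is (F1). Otherwise $p$ has a complex root $\zeta$ with $|\zeta|>2$, since if not, $\|p\|\le3^a|N|<1/4$. On $[0,1]$, $|p|$ is then within a factor two of the modulus of $\zeta p(s)/(s-\zeta)$. This polynomial has degree $a-1$, so (F1) again gives (9).

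**Step 2: coordinates and scales.** By a union bound and relabeling, it suffices to treat the points of $E$ at which the minimum in $\sigma$ is attained at index $0$. Use the coordinates $u_0=z_0$ and $u_i=z_i-z_0$ for $i\ge1$. At these points $\sigma=\prod_{i\ge1}|u_i|$. Also
$$\partial N/\partial u_i=D_i\ \ (i\ge1),\qquad\partial N/\partial u_0=\sum_{i\ge0}D_i.$$

For a dyadic $L$, define
$$w_i=|u_i|\ \ (i\in\mathcal X\setminus\{0\}),\qquad w_j=\min(|u_j|,L)\ \ (j\in\mathcal Y\setminus\{0\}).$$
We distinguish two cases.

- *Case A: $0\in\mathcal Y$.* All coordinates are called active. Put $w_0=L$ and $r=1$.
- *Case B: $0\in\mathcal X$.* We fix $u_0$ and bound the measure of the slice uniformly in $u_0$. The other coordinates are called active. Put $r=\max\{L,\max_{j\in\mathcal Y}|u_j|\}$.

In both cases, exactly $l$ active indices lie in $\mathcal Y$. Define
$$\Gamma_L(z)=rL^{-a}\max_{i\text{ active}}w_i\Big|\frac{\partial N}{\partial u_i}\Big|.$$
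Since $r$ and the $w_i$ are nondecreasing in $L$, we have $\Gamma_L\le2^a\Gamma_{2L}$.

For dyadic numbers $v_i$, let $G(L,v)$ be the part of $G$ on which $v_i/2<w_i\le v_i$ for every active $i$. Only vectors with $v_j\le L$ for $j\in\mathcal Y$ occur, and $v_0=L$ in Case A. With $\bar v=\prod_{i\text{ active}}v_i$, geometric summation gives
$$\sum_v\bar v\lesssim L^l,\qquad\sum_v\bar v^{\,1-\theta}\lesssim L^{l(1-\theta)}. \tag{10}$$

**Step 3: confinement.** *We claim that $G(L,v)\cap\{\Gamma_L\le2^a\}$ is covered by boundedly many boxes whose side in each active coordinate $u_i$ is $\lesssim v_i$.*

This set is semialgebraic, with complexity bounded in terms of $n$. Consider one piece from (F3). For $i\ge1$ we have $|u_i|\le v_i$, unless $i\in\mathcal Y$ and $v_i=L$. It therefore suffices to show that every $z_j$, $j\in\mathcal Y$, has oscillation $\lesssim L$ on the piece.

Let $R=BL$, where $B\ge1$ will be chosen at the end. The implied constants in the estimates below do not depend on $B$. In Case B there is nothing to prove if $r\le2R$ throughout the piece. So choose a point $z^0$ of the piece, with $r>2R$ in Case B. Denote the values of $r,H,p$ at $z^0$ by $r_0,H_0,p_0$.

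Suppose that some $z_j$, $j\in\mathcal Y$, differs from $z_j^0$ by more than $R$ at another point of the piece. Follow a path from (F3) towards that point, and stop when $\max_{j\in\mathcal Y}|z_j-z_j^0|$ first equals $R$. Then $R\le1$, and $r_0/2\le r\le3r_0/2$ along the stopped path. One of the coordinates $z_j$, $j\in\mathcal Y$, sweeps an interval $I\subset[0,1]$ of length $R$.

Put
$$W(s)=\prod_{j\in\mathcal Y}\big(|s-z_j^0|+R\big).$$
For $s\in I$ and every active $i$, we have along the path
$$\Big|\frac{\omega(s)}{s-z_i}\Big|\le\frac{2r_0W(s)}R. \tag{11}$$
Indeed, each factor of $\omega$ indexed by $\mathcal Y$ is bounded by the corresponding factor of $W$, which is at least $R$. Each factor indexed by $\mathcal X$ is at most one. In Case B the factor $|s-z_0|$ is always present, and it is at most $3r_0/2$.

We now bound the change in $H(s)$ along the path. For $i\ge1$, the total variation of $u_i$ is $\lesssim(R/L)v_i$. The bound on $\Gamma_L$ gives $|D_i|\lesssim L^a/(r_0v_i)$. By (7) and (11), the coordinate $u_i$ contributes $\lesssim L^{a-1}W(s)$.

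In Case A the coordinate $u_0$ also moves, with total variation $\lesssim R$. By (7),
$$\frac{\partial H}{\partial u_0}(s)=\frac{\omega(s)}{s-z_0}\frac{\partial N}{\partial u_0}+\sum_{i\ge1}D_i\Big(\frac{\omega(s)}{s-z_i}-\frac{\omega(s)}{s-z_0}\Big).$$
The first term is $\lesssim L^{a-1}W(s)/R$ in absolute value. The $i$th bracket equals $u_i\omega(s)/\{(s-z_i)(s-z_0)\}$, so its modulus is at most $|u_i|W(s)/R^2$. By (11) it is also at most $4W(s)/R$. As $R\ge L$, it is therefore at most $4w_iW(s)/(LR)$. Since $w_i|D_i|\lesssim L^a$, the coordinate $u_0$ also contributes $\lesssim L^{a-1}W(s)$.

Thus $|H_z(s)-H_0(s)|\lesssim L^{a-1}W(s)$ for all $s\in I$ and all $z$ on the stopped path. Every $s\in I$ is a root of $H_z$ at some point of that path. Hence
$$|p_0(s)|\prod_{j\in\mathcal Y}|s-z_j^0|\lesssim L^{a-1}W(s),\qquad s\in I.$$
The points of $I$ at distance at least $R/(4l)$ from every $z_j^0$, $j\in\mathcal Y$, have measure at least $R/2$. On them $W(s)\le(1+4l)^l\prod_{j\in\mathcal Y}|s-z_j^0|$, and so $|p_0(s)|\lesssim L^{a-1}$. Now (9) gives $R\lesssim L$. This is a contradiction once $B$ is a large enough constant, and the claim follows.

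For $L=1$, the whole of $G(1,v)$ lies in one such box, with no condition on $\Gamma_1$.

**Step 4: summation.** Let $L_0$ be the dyadic number with $\varepsilon^{1/n}\le L_0<2\varepsilon^{1/n}$. By Step 3 and (10), the points with $\Gamma_{L_0}\le1$ have measure $\lesssim L_0^l\lesssim\varepsilon^{l/n}$.

To every other point, assign the largest dyadic $L\in[L_0,1]$ with $\Gamma_L>1$. Then $L=1$ or $\Gamma_L\le2^a$, so the point lies in one of the boxes covering the relevant part of some $G(L,v)$. On this box $r$ is comparable to a constant $\bar r$, since $r\ge L$ and its oscillation is $\lesssim L$.

In both cases $\sigma\gtrsim r\bar v/L$. In Case A this uses $v_0=L$. In Case B it uses that, if $r>L$, the index $j\in\mathcal Y$ attaining $r$ has $|u_j|=(r/L)w_j$. By (8) and $\Gamma_L>1$, our point therefore satisfies
$$|N|\lesssim\frac{\varepsilon L}{\bar r\bar v},\qquad\Big|\frac{\partial N}{\partial u_i}\Big|\gtrsim\frac{L^a}{\bar rv_i}\quad\text{for some active }i.$$
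On a line parallel to the $u_i$-axis, $N$ has boundedly many intervals of monotonicity. The two inequalities thus hold on a subset of that line of length $\lesssim v_i\varepsilon L^{1-a}/\bar v$. By Fubini's theorem, the box contributes
$$\lesssim\min\{\bar v,\varepsilon L^{1-a}\}\le\bar v^{\,1-\theta}(\varepsilon L^{1-a})^\theta.$$
Summing over $v$ by (10) gives $\lesssim\varepsilon^\theta L^{l-n\theta}$. Since $l<n\theta$, the sum over $L\ge L_0$ is $\lesssim\varepsilon^\theta L_0^{l-n\theta}\le\varepsilon^{l/n}$. ∎

### B.3 The case of $2d$ points

**Lemma 2.** *Let $V=\mathcal P_n$, $n\ge1$, $d\ge3$, $2d>K$ and $\|\beta\|=1$. Then*
$$|\{(x,y)\in[0,1]^{2d}:\rho(\beta;x,y)\le\varepsilon\}|\le C_{n,d}\,\varepsilon^{d/n}.$$

*Proof.* Constants may now depend on $n$ and $d$. Assume that $\varepsilon\le1$ and that the points are distinct, and put $\theta=1-1/(3n)$.

If $\rho\le\varepsilon$, there are $g$ and $h=g+\beta$ with $|g(x_i)|\le\varepsilon$ and $|h(y_j)|\le\varepsilon$ for all $i,j$. One of them has norm at least $1/2$. By the symmetry $(x,y,\beta)\mapsto(y,x,-\beta)$, we may suppose that $\|h\|\ge1/2$.

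Among the $2d$ points, choose a set $S$ of $K$ points maximizing the absolute Vandermonde determinant, as in the classical construction of Fekete points. By a union bound, we may fix the indices of $S$. Maximality implies that the Lagrange polynomials of $S$ are at most one in absolute value at all $2d$ points.

Suppose first that $\sigma(S)\le4K\varepsilon$. By (F2), the coordinates in $S$ lie in a set of measure $\lesssim\varepsilon^\theta$. Consider the Lagrange polynomial of the node attaining $\sigma(S)$. Its numerator is monic of degree $n$, is determined by $S$, and has modulus at most $4K\varepsilon$ at each of the other $2d-K$ points. By (F1), the total measure is $\lesssim\varepsilon^{\theta+(2d-K)/n}\le\varepsilon^{d/n}$.

Now suppose that $\sigma(S)>4K\varepsilon$. Let $h_S\in\mathcal P_n$ equal $\beta$ at the $x$-points of $S$ and vanish at its $y$-points. Lagrange's formula gives $\|h-h_S\|\le1/4$, and $|h-h_S|\le K\varepsilon$ at all $2d$ points. Hence
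$$\|h_S\|\ge\tfrac14,\qquad|h_S(y_j)|\le(K+1)\varepsilon,\qquad|(h_S-\beta)(x_i)|\le(K+1)\varepsilon \tag{12}$$
for all $i,j$. Given the points of $S$, (F1) confines each $y$-point outside $S$ to a set of measure $\lesssim\varepsilon^{1/n}$. Since $h_S\ne0$, the set $S$ contains an $x$-point.

*Case 1: $S$ contains at least two $x$-points.* As $d\ge3$ and $2d>K$, we can add one point to $S$ to obtain a set $U$ with at least three $x$-points. Let $l$ be the number of its $y$-points. By Lemma 1, the coordinates in $U$ lie in a set of measure $\lesssim\varepsilon^{l/n}$, which is trivial if $l=0$. The other $d-l$ $y$-points contribute a factor $\lesssim\varepsilon^{(d-l)/n}$, as required.

*Case 2: $S$ contains exactly one $x$-point.* Say $S=\{x_1,y_1,\dots,y_n\}$. The other $y$-points contribute a factor $\lesssim\varepsilon^{(d-n)/n}$, so it suffices to obtain a factor $\lesssim\varepsilon$ from $S$, $x_2$ and $x_3$. Here
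$$h_S=\gamma P,\qquad P(s)=\prod_{j\le n}(s-y_j),\qquad\gamma=\frac{\beta(x_1)}{P(x_1)}.$$
By (12), we may restrict all sets below to $|\gamma|\ge1/4$. Put $g_S=h_S-\beta$. We use two bounds:
$$|\{\|g_S\|\le t\}|\lesssim t^{2-1/n},\qquad|\{|g_S(x_2)|\le(K+1)\varepsilon\}|\lesssim\varepsilon^\theta. \tag{13}$$

For the first, we may take $t$ small. Let $c_n,c_{n-1}$ be the coefficients of $s^n,s^{n-1}$ in $\beta$. Comparing coefficients gives $|c_n|\ge1/8$ and $|c_n\sum_{j\le n}y_j+c_{n-1}|\lesssim t$. Given the other points, $y_n$ thus lies in an interval of length $\lesssim t$. Also $|\beta(y_j)|\le t$ for $j<n$, which contributes $t^{(n-1)/n}$ by (F1).

For the second, $g_S(x_2)$ is a fractional linear, hence injective, function of $y_1$, and
$$\Big|\frac{\partial g_S(x_2)}{\partial y_1}\Big|=\frac{|\gamma|\Psi}{|x_1-y_1|}\ge\frac\Psi4,\qquad\Psi=|x_2-x_1|\prod_{j=2}^n|x_2-y_j|.$$
The section in $y_1$ has length $\lesssim\min(1,\varepsilon/\Psi)\le(\varepsilon/\Psi)^\theta$, and $\Psi^{-\theta}$ is integrable. This proves (13).

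If $n\ge2$, the part with $\|g_S\|\le\varepsilon^{2/3}$ has measure $\lesssim\varepsilon$ by (13). On the remaining part, (12) and (F1) confine $x_3$ to a set of measure $\lesssim\varepsilon^{1/(3n)}$. With the second bound in (13), this gives $\varepsilon^{\theta+1/(3n)}=\varepsilon$.

If $n=1$, the points $x_2,x_3$ contribute a factor $\lesssim\min(1,\varepsilon/\|g_S\|)^2$. Summing the first bound in (13) over the ranges $\|g_S\|\le\varepsilon$ and $\|g_S\|\asymp2^k\varepsilon$ gives $\lesssim\sum_{k\ge0}2^k\varepsilon\,4^{-k}\lesssim\varepsilon$. ∎

### B.4 Completion of the proof

*The Fourier basis.* For any $s_0$, the formula
$$f(s)=\sin^n\!\big(\pi(s-s_0)\big)\,\tilde f\big(\cot\pi(s-s_0)\big)$$
defines a linear bijection $f\mapsto\tilde f$ from the trigonometric space onto $\mathcal P_n$. On a closed arc of the circle not containing $s_0$, the change of variable is bi-Lipschitz and the prefactor is bounded away from zero. An affine map sends the image of the arc to $[0,1]$.

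Covering the circle by two such arcs shows that (F1) holds on $V$ with $k=n$. Next, among $2d+1$ fixed equal arcs partitioning the circle, one contains no sampling point. Take $s_0$ to be its midpoint and change variables on its complement. A union bound over the arcs and the equivalence of norms transfer Lemma 2 to $V$.

*Small $d$.* For the finitely many $d<n(K+1)$, (3) follows from Lemma 2 and the bound $\kappa^{2d}$ on the joint density.

*Large $d$.* Let $d\ge n(K+1)$. We may assume that $\varepsilon\le1/4$. For nonzero $f\in V$, (F1) gives $E\exp\{-f(X_{11})^2/\varepsilon^2\}\le C(\varepsilon/\|f\|)^{1/n}$. By Markov's inequality,
$$\Pr\Big\{\sum_{j\le d}f(X_{1j})^2\le4d\varepsilon^2\Big\}\le\min\{1,C_1\varepsilon/\|f\|\}^{d/n}. \tag{14}$$
Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $V$. At most $(2^{k+1}+1)^K$ of its elements have norm at most $2^k\varepsilon$.

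Suppose that $\rho\le\varepsilon\sqrt d$. As before, up to symmetry, a minimizer $g$ in (2) has $\|g+\beta\|\ge1/2$. Choose $g'\in\mathcal N$ within $\varepsilon$ of $g$. Then $\|g'+\beta\|\ge1/4$. The event in (14) holds for $g'$ on the first curve and for $g'+\beta$ on the second. By independence and $d/n\ge K+1$,
$$\Pr\{\rho\le\varepsilon\sqrt d\}\le2(4C_1\varepsilon)^{d/n}\sum_{g'\in\mathcal N}\min\{1,C_1\varepsilon/\|g'\|\}^{K+1}.$$
The sum is bounded by a constant, which proves (3).

*Sharpness.* Take $\beta$ of norm one vanishing to order $n$ at $0$, so that $|\beta(s)|\le Cs^n$. If all $y_j\le(\varepsilon/C)^{1/n}$, the choice $g=0$ gives $\rho\le\varepsilon\sqrt d$. This event has probability at least $(c\varepsilon)^{d/n}$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

Given the design, the fitted spaces of the reduced and full models are nested subspaces of $\mathbb R^{2d}$. Let $\Pi_t$ project onto the orthogonal complement of the first within the second. Its rank is at most $K$. Then $Q_t^{1/2}$ is the norm of the projected data, and the projected mean has norm $\rho(\beta_t;X_{t-1},X_t)$.

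Apply (A3) to an orthonormal basis of the range of $\Pi_t$. The projected noise has norm greater than $\lambda$ with probability at most $2Ke^{-\lambda^2/(2K)}=\alpha/T$. With probability at least $1-\alpha$, this happens at no $t$. On that event, no time with $\beta_t=0$ is selected, and every time with $\rho(\beta_t;X_{t-1},X_t)>2\lambda$ is selected.

Since $\rho$ is homogeneous in $\beta$, Theorem 2 bounds the probability that a given change point has $\rho\le2\lambda$ by $\{2C\lambda/(\Delta\sqrt d)\}^{d/n}$. A union bound over the change points proves (4).

For the upper bound in Corollary 1, take $\alpha=1/8$ and $\Delta=C\lambda(8M)^{n/d}/\sqrt d$ in (4), and use $n/d<2$. The lower bounds are Theorem 1(i) and (ii). Finally, $\Lambda\ge(\log T)/d$ always holds, and $\Lambda\ge\eta\log T$ when $M\le T^{1-\eta}$. ∎
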